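# Multi-Channel Factor Analysis: A Short Proof of Generic Global Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stanton et al. [1] gave a condition on channel sizes and factor numbers under which the noise variances of Multi-Channel Factor Analysis (MFA) are globally identified for almost all loadings. This paper proves their theorem, under the same condition, using linear algebra and the implicit function theorem. The loading columns are treated as linear forms on the kernel of a competing noise-free covariance. Their pairwise products supply more independent equations than there are altered noise variances. A single count covers every set of altered variances, and it also repairs a dimension count in the original proof.

**Index Terms**—Factor analysis, generic identifiability, Ledermann bound, multi-channel factor analysis.

## I. Introduction

Factor analysis (FA) writes a covariance matrix as a low-rank part plus a diagonal matrix of noise variances. For measurements grouped into channels, Ramírez et al. [2] split the low-rank part into a signal shared by all channels and an interference confined to each one. These components can be interpreted only if their sum determines them.

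The main identifiability result for this model is Theorem 1 of Stanton, Ramírez, Santamaria, Scharf, and Wang [1], on generic uniqueness of the noise variances. Its proof first supposes that two decompositions differ in every noise variance. It builds an auxiliary matrix from the inverse of that difference, shows that the resulting map is a submersion, stratifies a space of patterned matrices by rank, and applies transversality. The remaining cases are reduced to this one by constructing smaller MFA models from generalized Schur complements, one channel at a time.

The aim here is to replace that chain with a direct count. The contributions are:

1. A short, self-contained proof of [1, Thm. 1] that needs no auxiliary matrix, submersion argument, patterned strata, or construction of smaller models.
2. A repair of a dimension count in [1], showing that the theorem holds as stated there.

For completeness, generic global identifiability of the whole model [1, Prop. 6] is deduced as well.

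### A. Notation

Write $(a)_+=\max\{a,0\}$ and $T(a)=a(a+1)/2$. Bold symbols are vectors of integers. The symmetric and the non-negative diagonal $n\times n$ matrices form the sets $\mathrm{Sym}(n)$ and $\mathrm{Diag}_{\ge0}(n)$. A set is *null* if it has Lebesgue measure zero, and a property is *generic* if it holds outside a null set.

## II. Model

### A. Description

There are $C$ channels, of sizes $\mathbf n=(n_1,\dots,n_C)$, and the factor numbers are $\mathbf r=(r_0,\dots,r_C)$. Put $n=\sum_{c=1}^Cn_c$ and $r=\sum_{c=1}^Cr_c$. The $r_0$ common factors have loadings $A\in\mathbb R^{n\times r_0}$. The $r_c$ distinct factors of channel $c$ have loadings $B_c\in\mathbb R^{n_c\times r_c}$. Let $\mathbb L$ be the vector space of all matrices

$$L=[A\ \ B],\qquad B=\mathrm{blkdiag}(B_1,\dots,B_C).$$

A column of $L$ has *type* $0$ if it belongs to $A$, and type $c$ if it passes through $B_c$. Thus a column of type $0$ is unrestricted, while a column of type $c\ge1$ vanishes outside channel $c$.

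### B. Covariance Specification

With uncorrelated unit-variance factors and noise covariance $\Phi\in\mathrm{Diag}_{\ge0}(n)$, the observations have covariance

$$R(L,\Phi)=LL^{\mathsf T}+\Phi=AA^{\mathsf T}+BB^{\mathsf T}+\Phi. \tag{1}$$

Let $\mathbb G$ be the group of block-diagonal orthogonal matrices with blocks of sizes $r_0,\dots,r_C$. Replacing $L$ by $LQ$ with $Q\in\mathbb G$ changes none of the three summands. This freedom is removed by restricting to the set $\mathbb L^+$ on which the top square blocks of $A,B_1,\dots,B_C$ are lower triangular with positive diagonal.

## III. Identifiability

*1) Definition:* The noise variances are *globally identified* at $(L,\Phi)$ if every $(\tilde L,\tilde\Phi)\in\mathbb L\times\mathrm{Diag}_{\ge0}(n)$ with the same covariance has $\tilde\Phi=\Phi$. With $D=\Phi-\tilde\Phi$, equality of the covariances reads

$$LL^{\mathsf T}+D=\tilde L\tilde L^{\mathsf T},\qquad \tilde L\in\mathbb L,\quad D\text{ diagonal}. \tag{2}$$

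No rank or genericity assumption is placed on the competitor $\tilde L$.

*2) Connections to Previous Results in FA:* For one channel with $r_0$ factors, Ledermann [3] compared the $T(n-r_0)$ equations imposed by the rank constraint with the $n$ unknown variances. Anderson and Rubin [4] gave a row-deletion criterion for uniqueness. Shapiro made Ledermann's count rigorous [5] and proved generic local identifiability [6]. Bekker and ten Berge [7] proved generic global identifiability when $T(n-r_0)>n$.

The present proof keeps the plan of [1]: fix the set of altered variances, then compare equations with unknowns. It linearizes the rank constraint by restricting to the kernel, a classical device used in FA in [5]. The new step is the way independent equations are exhibited. None of the identifiability theorems just cited is used.

*3) Identifiability in Related Models:* For general zero patterns in the loadings, Drton et al. [8] bound the dimension of the model, and Sturma et al. [9] give graphical criteria for identifiability up to column signs. Cui and Xu [10] characterize when block-structured loadings and factors are determined by their noise-free product. These works address questions different from Theorem 1 below.

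### A. Isolation of Noise Variances

The two conditions are those of [1], with the same numbering. The first is needed only to separate signal from interference.

**Condition 1.** For some ordering of the channels, $r_c\le n_c$ and $r_0+r_1+\dots+r_{c-1}\le n-n_c$ for $c=1,\dots,C$.

The second uses the criterion

$$\psi(\mathbf n,\mathbf r,\boldsymbol\rho)=\sum_{c=0}^C T(r_c-\rho_c)+(r_0-\rho_0)\,r-n. \tag{3}$$

This is the criterion of [1], rewritten with the identity $T(a)-T(b)-b(a-b)=T(a-b)$.

**Condition 2.** The inequalities $r_c\le n_c$ for $c\ge1$ and $r_0+r\le n$ hold. Moreover, $\psi(\mathbf n',\mathbf r',\boldsymbol\rho)>0$ for every triple of non-negative integer vectors with $\mathbf n'\ne\mathbf 0$ that satisfies, for $c=1,\dots,C$,

$$j_c:=n_c-n_c'\ge0,\qquad r_c'=(r_c-j_c)_+,\qquad r_0'=\Big(r_0-\sum_{e=1}^C(j_e-r_e)_+\Big)_+, \tag{4}$$

$$\rho_c\le\min\{r_c',\,2(r_0'+r_c')-n_c'\},\qquad \rho_0=\min\Big\{r_0,\ 2r_0'+\sum_{e=1}^C(2r_e'-\rho_e-n_e')\Big\}. \tag{5}$$

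The requirement on $\psi$ is vacuous if there is no such triple.

**Theorem 1** *(Separation of $\Phi$; [1, Thm. 1]).* Under Condition 2 there is a null set $\mathcal E\subset\mathbb L$ such that, for $L\notin\mathcal E$, equation (2) forces $D=0$. Hence the noise variances are globally identified outside the null set $\mathcal E\times\mathrm{Diag}_{\ge0}(n)$.

*Proof:* Given in the Appendix.

The mechanism is as follows. Suppose $D$ has $n'$ non-zero entries. A perturbation that preserves the rank of $LL^{\mathsf T}+D$ must, to first order, vanish as a quadratic form on the kernel of that matrix. Each column $\ell_i$ of $L$ gives a linear form $y_i(u)=\ell_i^{\mathsf T}u$ on this kernel. Moving column $i$ in the direction of column $j$ produces the quadratic form $2y_iy_j$. The zero pattern allows this move, or its reverse, unless the two columns are distinct factors of different channels. Products of independent linear forms are independent, so it remains only to count them. Condition 2 makes the count exceed $n'$.

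### B. Global Identifiability

**Proposition 1** *(Global Identifiability; [1, Props. 1, 2, 6]).* Assume Conditions 1 and 2. For almost every $L\in\mathbb L$, equation (2) forces $D=0$ and $\tilde L\in L\mathbb G$, so that all three summands in (1) are unique. The same holds for almost every $L\in\mathbb L^+$. Consequently, $R$ is injective on $\mathbb L^+\times\mathrm{Diag}_{\ge0}(n)$ after removal of a null set.

*Proof:* Given in the Appendix.

## IV. Discussion

The proof explains the terms of (3). If $d_c=r_c-\rho_c$ linear forms have type $c$, then $T(d_c)$ counts the products within that type, and $d_0\sum_{c\ge1}d_c$ counts the products of a common form with a distinct one. The criterion has the larger cross term $d_0r$, an excess of $(r_0-\rho_0)\sum_{c\ge1}\rho_c$.

In the arXiv version of [1], this excess comes from the formula for $\dim\mathcal Y_\alpha$ in the proof of Theorem 1. That formula omits the free entries lying in a distinct-factor row and a common-factor column. For example, when $C=1$ and $\boldsymbol\rho=(0,1)$, the stratum $\mathcal S_\alpha$ is an open set of rank-one symmetric matrices. It has dimension $r_0+r_1$, whereas the formulas give $r_1$. Step 4 in the Appendix shows that the theorem is unaffected: one can pass to a $\boldsymbol\rho$ at which the excess vanishes, without increasing the count.

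The argument also reproves the single-channel theorem of [7]. When $C=1$ and $r_1=0$, Step 2 forces $r_0'>0$, so Step 3 yields $T(n-r_0)$ equations against at most $n$ unknowns. The local identifiability and asymptotic theorems of [1] are separate results and are not treated here.

## Appendix: Proofs of Theorem 1 and Proposition 1

Let $F:\mathbb R^a\times\mathbb R^s\to\mathrm{Sym}(n)$ be smooth. For a point $z$, let $\delta(z)$ be the dimension of the space of quadratic forms $u\mapsto u^{\mathsf T}dF_z(h)\,u$ on $\operatorname{Ker}F(z)$, as $h$ ranges over $\mathbb R^{a+s}$.

**Lemma 1.** The projection of $\{z:\delta(z)>s\}$ to $\mathbb R^a$ is null.

*Proof:* It suffices to treat each set $Z_t=\{z:\delta(z)>s,\ \operatorname{rank}F(z)=t\}$. Fix $z_0\in Z_t$. Write $F$ in blocks, using an orthonormal basis whose last $n-t$ vectors span $\operatorname{Ker}F(z_0)$. Then $F_{11}(z_0)$ is invertible and $F_{12}(z_0)=0$. Near $z_0$, the Schur complement

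$$G=F_{22}-F_{12}^{\mathsf T}F_{11}^{-1}F_{12}$$

is smooth and vanishes on $Z_t$. At $z_0$ its differential equals $dF_{22}$, which has rank $\delta(z_0)>s$. So some $s+1$ entries of $G$ have independent differentials there. By the implicit function theorem, a neighborhood of $z_0$ in $Z_t$ lies in a smooth manifold of dimension $a-1$, whose projection to $\mathbb R^a$ is null. Countably many such neighborhoods cover $Z_t$. ∎

### Proof of Theorem 1

There are finitely many possibilities for $J=\{i:D_{ii}=0\}$. Fix one proper subset $J\subsetneq\{1,\dots,n\}$, possibly empty. Let $j_c$ be the number of its elements in channel $c$, and define $\mathbf n',\mathbf r'$ by (4). Put

$$n'=n-|J|>0,\qquad r'=\sum_{c=1}^Cr_c',\qquad k=n'-r_0'-r'.$$

Since $r_c'\le n_c'$ for $c\ge1$, we have $k\ge0$ if $r_0'=0$. If $r_0'>0$, then (4) gives $k=n-r_0-r\ge0$.

Let a subscript $J$ select the rows indexed by $J$. For almost every $B$, each $j_c\times r_c$ block $B_{c,J}$ has maximal rank, so $\operatorname{Im}B_J$ has codimension $\sum_c(j_c-r_c)_+$. For each such $B$ and almost every $A$, the map $\mathbb R^{r_0}\to\mathbb R^J/\operatorname{Im}B_J$ induced by $A_J$ has maximal rank. Call its kernel $\mathcal P$. Outside a null set of $L$, therefore,

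$$\dim\operatorname{Ker}B_{c,J}=r_c',\qquad \dim\mathcal P=r_0',\qquad \dim\operatorname{Ker}L_J=r_0'+r'. \tag{6}$$

Take $F(L,D)=LL^{\mathsf T}+D$, where $L\in\mathbb L$ and $D$ ranges over the $n'$-dimensional space of diagonal matrices vanishing on $J$. Suppose that (2) and (6) hold and that the diagonal of $D$ vanishes exactly on $J$. By Lemma 1, it suffices to prove

$$\delta(L,D)>n'.$$

*Step 1: Independent linear forms.* For each $c\ge1$, choose a subspace $\mathcal V_c\subset\operatorname{Ker}\tilde B_c^{\mathsf T}$ of dimension $n_c-r_c$. Let

$$\mathcal U=\{u=(u_1,\dots,u_C)\in\mathcal V_1\times\dots\times\mathcal V_C:\ \tilde A^{\mathsf T}u=0\}.$$

Then $\dim\mathcal U\ge n-r_0-r$. By (2), $\mathcal U\subset\operatorname{Ker}F(L,D)$, that is,

$$LL^{\mathsf T}u=-Du\qquad(u\in\mathcal U). \tag{7}$$

If $u\in\mathcal U$ and $L^{\mathsf T}u=0$, then $Du=0$. So $u$ is supported on $J$, and $u_J\in\operatorname{Ker}L_J^{\mathsf T}$. By (6), this kernel has dimension

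$$|J|-(r_0+r)+(r_0'+r')=(n-r_0-r)-k.$$

Hence $\dim L^{\mathsf T}\mathcal U\ge k$. In other words, at least $k$ of the forms $y_i(u)=\ell_i^{\mathsf T}u$ given by the columns of $L$ are independent on $\mathcal U$.

Scan the columns from left to right, keeping each form that is not in the span of its predecessors, until $k$ have been kept. Let $d_c$ be the number of kept forms of type $c$.

*Step 2: Bounds on the $d_c$.* The rows of (7) indexed by $J$ read

$$A_J(A^{\mathsf T}u)+B_J(B^{\mathsf T}u)=0. \tag{8}$$

Thus $A^{\mathsf T}\mathcal U\subset\mathcal P$, which gives $d_0\le r_0'$.

For $c\ge1$, the kept forms of type $c$ are independent modulo all forms of type $0$. They therefore remain independent on $\mathcal U\cap\operatorname{Ker}A^{\mathsf T}$. On that subspace they are coordinates of the vector $B_c^{\mathsf T}u_c$, which lies in $B_c^{\mathsf T}\mathcal V_c$ and, by (8), in $\operatorname{Ker}B_{c,J}$. Hence $d_c\le\min\{n_c-r_c,\ r_c'\}$.

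Since $n_c-r_c=n_c'-r_c'$ whenever $r_c'>0$, the numbers $n_c'-r_c'-d_c$ for $c\ge1$ are all non-negative. Their sum is $r_0'+d_0\le2r_0'$, so each is at most $2r_0'$. Altogether,

$$\sum_{c=0}^Cd_c=k,\qquad 0\le d_c\le r_c'\quad(c\ge0),\qquad d_c\ge n_c'-r_c'-2r_0'\quad(c\ge1). \tag{9}$$

*Step 3: Independent quadratic forms.* Let $i\le j$ be kept indices such that column $i$ has type $0$ or has the same type as column $j$. Let $X$ have $\ell_j$ as its $i$th column and zeros elsewhere. Then $X\in\mathbb L$, and

$$u^{\mathsf T}dF_{(L,D)}(X,0)\,u=u^{\mathsf T}(XL^{\mathsf T}+LX^{\mathsf T})u=2y_i(u)y_j(u).$$

Distinct monomials in independent linear forms are linearly independent on $\mathcal U$, and hence on $\operatorname{Ker}F(L,D)$. Of the $T(k)$ quadratic monomials, only those joining two different non-zero types have been left out. Therefore

$$\delta(L,D)\ \ge\ q(\mathbf d):=T(k)-\sum_{1\le c<e\le C}d_cd_e\ =\ \sum_{c=0}^CT(d_c)+d_0\sum_{c=1}^Cd_c. \tag{10}$$

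*Step 4: Comparison with Condition 2.* While $d_0>0$ and $d_c<r_c'$ for some $c\ge1$, move one unit from $d_0$ to $d_c$. This preserves (9) and, by the first expression in (10), does not increase $q$. So we may assume that (9) and (10) hold with either $d_0=0$ or $d_c=r_c'$ for all $c\ge1$. In both cases $d_0\sum_{c\ge1}d_c=d_0r'$.

Set $\rho_c=r_c'-d_c\ge0$ for $c=0,\dots,C$. The first requirement in (5) follows from (9). The second holds because

$$2r_0'+\sum_{c=1}^C(2r_c'-\rho_c-n_c')=2r_0'+r'+(k-d_0)-n'=r_0'-d_0=\rho_0\le r_0.$$

Condition 2 thus applies to $(\mathbf n',\mathbf r',\boldsymbol\rho)$. Comparing (3) with (10) gives

$$\delta(L,D)-n'\ \ge\ q(\mathbf d)-n'\ =\ \psi(\mathbf n',\mathbf r',\boldsymbol\rho)\ >\ 0.\qquad∎$$

### Proof of Proposition 1

The separation argument uses the submatrices introduced in [1, Prop. 1]. Let $M_c$ consist of the rows of $L$ outside channel $c$ and the columns of types $0,\dots,c-1$. By Condition 1 it has at least as many rows as columns. Its distinct-factor columns are generically independent and its common columns are unrestricted. So every $M_c$ generically has full column rank.

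Take such an $L$ outside $\mathcal E$, and suppose (2) holds. Theorem 1 gives $D=0$. The map $L^{\mathsf T}u\mapsto\tilde L^{\mathsf T}u$ is then a well-defined isometry, and extending it gives $\tilde L=LQ$ with $Q$ orthogonal. Partition $Q$ into blocks $Q_{ec}$ by type.

We show, for $c=C,\dots,1$ in turn, that block row $c$ and block column $c$ vanish off the diagonal. Suppose this holds for all larger indices. The type-$c$ columns of both $L$ and $LQ$ vanish outside channel $c$, so

$$M_c\,[Q_{0c}^{\mathsf T}\ \cdots\ Q_{c-1,c}^{\mathsf T}]^{\mathsf T}=0.$$

Hence block column $c$ vanishes off the diagonal. Then $Q_{cc}$ is orthogonal, so block row $c$ does too. It follows that $Q\in\mathbb G$.

Finally, let $\mathcal E'$ be the set of $L$ for which (2) has a solution with $D\ne0$ or $\tilde L\notin L\mathbb G$. This set is $\mathbb G$-invariant, and it has just been shown to be null. By LQ factorization of the top blocks, $(L,Q)\mapsto LQ$ is a diffeomorphism from $\mathbb L^+\times\mathbb G$ onto an open subset of $\mathbb L$. The preimage of $\mathcal E'$ is $(\mathcal E'\cap\mathbb L^+)\times\mathbb G$, so $\mathcal E'\cap\mathbb L^+$ is null in $\mathbb L^+$ by Fubini's theorem. Each $\mathbb G$-orbit meets $\mathbb L^+$ at most once, so $R$ is injective on $(\mathbb L^+\setminus\mathcal E')\times\mathrm{Diag}_{\ge0}(n)$. ∎
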